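# The Poisson Wiretap Channel with Leaky or Biased Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wiretap code hides its message behind random coins tossed by the transmitter. These coins are normally assumed to be uniform and private. We remove both assumptions for the continuous-time, peak-limited Poisson wiretap channel with arbitrary positive gains and arbitrary dark currents. An adversary who knows the code may learn any $D$ nats about the coins, or may choose their distribution subject to a min-entropy loss of $D$ nats. The encoder has no other randomness, and every two messages must be asymptotically indistinguishable in total variation. For codes of duration $T$ and $D=dT$, we show that in both models the capacity is exactly $(C_s-d)^+$, where $C_s$ is the ordinary secrecy capacity. An explicit code achieves it. We also find the bandwidth that this requires. If the input is constant on each of $B\ge1$ equal slots per second, and $D$ is at least one bit, then the same capacity is attained when $B/D\to\infty$, and otherwise the capacity is zero. In particular, at any fixed bandwidth a single leaked bit rules out every positive rate.

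## I. Introduction

Wyner [1] and Csiszár and Körner [2] showed that channel noise can take the place of a secret key. Their guarantee has since been strengthened to semantic security, which amounts to making every two messages indistinguishable [3]. One secret remains in this theory. The encoder randomizes, and its coins must be well distributed and hidden from the eavesdropper. A physical generator may be biased in unknown ways, and a physical transmitter has side channels.

Some imperfections of the coins are understood. Bloch and Kliewer [4] and Watanabe and Oohama [5] found the secrecy capacity when randomness is rate limited. The first of these papers also raised the question of sensitivity to imperfect randomness, gave achievable rates for nonuniform coins, and noted the difficulty of a converse. Hayashi and Matsumoto [6] allowed nonuniform coins that depend on the message. These works measure secrecy by a mutual information averaged over the message. When every pair of messages must be protected and the flaw is chosen by an adversary, the classical results are negative: encryption and secret sharing cannot be based on a general min-entropy source [7]–[9].

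A binary channel shows that noise alone does not remove this obstacle. Let $x(m,S)$ be the codeword for message $m$ and coins $S$, and let the eavesdropper observe it through a binary symmetric channel with crossover probability $q<1/2$. If the code is reliable and has positive rate, there are messages $m,m'$ and a position $j$ for which the event
$$E=\{x_j(m,S)=1,\ x_j(m',S)=0\}$$
has probability bounded away from zero. Leak the indicator of $E$. From this bit and her $j$th output, the eavesdropper distinguishes $m$ from $m'$ with advantage $(1-2q)\Pr(E)$.

This attack needs a position that the eavesdropper is sure to observe. A direct detection optical receiver offers none, since photon arrival times are not known in advance. Laourine and Wagner [10] found the secrecy capacity of the degraded Poisson wiretap channel, and Shende and Wagner [11] extended it to more capable channels. The code in [10] has an unusual feature: it is obtained by partitioning Wyner's Poisson code [12] *arbitrarily*. This suggests that every sufficiently large set of coin values should protect the message, even a set chosen by an adversary.

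We show that this is so, and that the resulting tradeoff is optimal. Each nat of leakage or min-entropy loss costs exactly one nat of secrecy capacity (Theorem 1). A positive rate requires the bandwidth to grow faster than the number of nats lost, and any such growth suffices (Theorem 4). Optical channels with growing bandwidth therefore provide a kind of security that their fixed-bandwidth versions cannot provide at any positive rate.

Achievability is short. The arrival times act as the seed in an argument like the leftover hash lemma [13]. Most of the work is in the converse, since the encoder may use an arbitrarily long string of coins and process it differently for each message. We decompose an arbitrary input process, given side information that the legitimate receiver can almost recover. One component can be predicted from very little further information about the coins. The other has almost no effect on the receiver. The proof borrows binning from [14], a random walk argument from Arora, Barak and Steurer [15], and the energy increment method [16].

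Section II states the problem and the main result. Sections III and IV prove achievability and the converse. Section V treats bandwidth, and Section VI discusses what remains open.

## II. Problem and Result Statement

The input is a measurable waveform $X=\{X_t,\,0\le t\le T\}$ with values in $[0,1]$. Given $X$, the legitimate receiver and the eavesdropper observe Poisson processes $Y$ and $Z$ with intensities $\Lambda_y(X_t)$ and $\Lambda_z(X_t)$, where
$$\Lambda_u(x)=A_ux+\lambda_u,\qquad A_u>0,\quad\lambda_u\ge0,\quad u\in\{y,z\}.$$
Degradedness is not assumed. Put $\phi_u=\Lambda_u\ln\Lambda_u$ and $K=\phi_y-\phi_z$, and define
$$C_s=\max_{x_0,x_1,\alpha\in[0,1]}\big[\alpha K(x_1)+(1-\alpha)K(x_0)-K(\alpha x_1+(1-\alpha)x_0)\big].\tag{1}$$

A code consists of $M$ messages, a finite set $\mathcal S$ of coin values, a waveform $x(m,s)$ for each message $m$ and each $s\in\mathcal S$, and a decoder for the message. The designer chooses $\mathcal S$ freely. The coins $S$ are the encoder's only randomness. Let $P_e$ be the largest error probability over all $(m,s)$, and let $Z^m$ be the eavesdropper's output for the input $x(m,S)$.

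A *$D$-source* is a distribution $\nu$ on $\mathcal S$ with $\nu(s)\le e^D/|\mathcal S|$ for all $s$. We consider three meanings of *$(D,\delta)$-security*. Each is required for all messages $m,m'$.

- **(L) Leaky coins.** $S$ is uniform. For every function $J$ with at most $e^D$ values, the laws of $(J(S),Z^m)$ and $(J(S),Z^{m'})$ are within $\delta$ in total variation.
- **(B) Biased coins.** Under every $D$-source, the laws of $Z^m$ and $Z^{m'}$ are within $\delta$.
- **(B+) Message-dependent bias.** The same holds when $m$ and $m'$ are encoded with two different $D$-sources.

**Definition.** A rate $R$ is *achievable with deficiency $D_T$* if, for every $\epsilon>0$ and all large $T$, there is a $(D_T,\epsilon)$-secure code with $\ln M\ge(R-\epsilon)T$ and $P_e\le\epsilon$. Let $C(d)$ be the supremum of the rates achievable with $D_T=dT$.

**Theorem 1.** *For every $d\ge0$, under each of (L), (B) and (B+),*
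$$C(d)=(C_s-d)^+.$$

At $d=0$, (1) is the Poisson form of the Csiszár–Körner formula, and for convex $K$ it is the capacity in [10], [11]. Our contribution is the case $d>0$.

**No dark current.** If $\lambda_y=\lambda_z=0$, then
$$C(d)=\Big(\frac{A_y-A_z}{e}-d\Big)^+.$$
The code below then uses about $(A_z/e+d)T$ nats of coins. For $A_y=100A_z$, every rate below $C_s/2$ remains achievable when the leakage is 98% as long as the coin string.

## III. Achievability

**Theorem 2.** *Every positive rate $R<C_s-d$ is achievable with deficiency $dT$ by an explicit code that satisfies (L), (B) and (B+).*

*Proof.* Let $\xi$ be a two-valued random variable attaining (1), with mean $p$. Put
$$R_u=\mathbb E\phi_u(\xi)-\phi_u(p),\qquad\gamma=(C_s-d-R)/5,$$
so that $C_s=R_y-R_z$. Since $C_s>0$, we have $p>0$.

**Encoding.** Take $M=\lceil e^{RT}\rceil$ and $|\mathcal S|=\lceil e^{(R_z+d+3\gamma)T}\rceil$, and let $\bar M=M|\mathcal S|$. Divide $[0,T]$ into one interval for each vector in $\{x_0,x_1\}^{\bar M}$. The length of the interval is $T$ times the probability of the vector under i.i.d. copies of $\xi$. On that interval, waveform $x^j$ equals the $j$th entry of the vector. Assign these waveforms to the pairs $(m,s)$ by any bijection. This is a product-measure variant of Wyner's code.

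Let $Q_u$ be the Poisson law of constant intensity $\Lambda_u(p)$. The output law for $x^j$ has density
$$L_j=\prod_{\text{arrivals }t}\frac{\Lambda_u(x^j_t)}{\Lambda_u(p)}$$
with respect to $Q_u$. Under $Q_u$, given the number of arrivals, the unordered arrival times are i.i.d. uniform. Hence the $L_j$ are conditionally independent with conditional mean one. When $x^j$ is sent, $\ln L_j$ has mean $TR_u$ and variance $O(T)$, and its law does not depend on $j$.

**Decoding.** The receiver looks for a unique $j$ with $L_j\ge e^{(R_y-\gamma)T}$. If $x^j$ is sent and $k\ne j$, the mean of $L_k$ is $\mathbb E_{Q_y}[L_jL_k]=1$. The inequalities of Chebyshev and Markov give
$$P_e\le o(1)+\bar Me^{-(R_y-\gamma)T}\to0.$$

**Analysis of secrecy.** Fix a message and a $(dT+\gamma T)$-source. They give each waveform a weight $\nu_j\le e^{-(R_z+2\gamma)T}$. With $u=z$, let $\tilde L_j=L_j\mathbf 1\{L_j\le e^{(R_z+\gamma)T}\}$. Centering each $\tilde L_j$ at its conditional mean given the number of arrivals yields
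$$\mathbb E_{Q_z}\Big|\sum_j\nu_jL_j-1\Big|\le2\mathbb E_{Q_z}[L_1-\tilde L_1]+\Big(\sum_j\nu_j^2\,\mathbb E_{Q_z}\tilde L_j^2\Big)^{1/2}\le o(1)+e^{-\gamma T/2}.$$
This bound is uniform in the message and the source, which proves (B+) and (B).

Finally, for any $b>0$,
$$(D+b,\delta)\text{-security under (B) implies }(D,\delta+e^{-b})\text{-security under (L).}\tag{2}$$
Indeed, the values of $J(S)$ with probability below $e^{-D-b}$ have total probability at most $e^{-b}$. Conditioning on any other value gives a $(D+b)$-source. Taking $b=\gamma T$ finishes the proof. ∎

## IV. The Converse

Since (B+) implies (B), it suffices to treat (L) and (B). We first construct an attack. We then decompose an arbitrary encoder, and finally show that the attack applies whenever the rate exceeds $(C_s-d)^+$.

### A. Preliminaries

We consider a sequence of codes with $T\to\infty$. Random variables may depend on $T$ and take values in standard Borel spaces. All limits in this section are taken along a fixed free ultrafilter, so every bounded sequence has a limit. The letter $c$ denotes constants that depend only on the channel and on a number $\sigma$ fixed in Section IV-C. A variable is *generated from* $\Theta$ if it is the output of a channel with input $\Theta$ and fresh randomness.

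We use information densities $i(\cdot\,;\cdot\,|\,\cdot)$ as in [17]. Write $\zeta\lesssim\zeta'$ if $\lim\Pr[\zeta>\zeta'+\gamma T]=0$ for every $\gamma>0$. The following facts also hold conditionally.

- **(F1)** A log-likelihood ratio, evaluated under its numerator law, is below $-b$ with probability at most $e^{-b}$. Thus it is $\gtrsim0$, and its negative part has mean at most 1.
- **(F2)** If $V\to\Theta\to O$ is a Markov chain, then $i(V;O)\lesssim i(V;\Theta)$.
- **(F3)** If $V_1,\dots,V_r$ are independent given $O$, then $i(V_1,\dots,V_r;O)\lesssim\sum_ji(V_j;O)$.
- **(F4)** If $O$ is a Poisson channel output with bounded intensity, and $V$ is independent of $O$ given the input, then $i(V;O)\lesssim cT$ and $I(V;O)\le cT$.
- **(F5)** For an event $E$, let $V^E$ equal $V$ on $E$ and a new symbol elsewhere. Then $|I(V^E;O)-\mathbb E[\mathbf 1_Ei(V;O)]|\le3$.

These facts and the next two lemmas are proved in the Appendix. Lemma 1(b) is a derivative formula of the type found in [18]. Lemma 2(a) is closely related to the Csiszár-type identity in [11].

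**Lemma 1.** *Given $\Theta$, let $\mathsf N$ be a Poisson process on $[0,T]$, or on two copies of $[0,T]$, with bounded intensity $\Lambda_t$. Let $W$ be a function of $\Theta$, and let $L_W$ be the density of $\mathsf N$ given $W$ with respect to the unit-rate Poisson law.*

*(a) $\mathbb E\operatorname{Var}(\ln L_W(\mathsf N)\mid\Theta)\le cT$.*

*(b) If $\Lambda$ is affine in a parameter $\theta$ and bounded away from zero, then*
$$\frac{d}{d\theta}\mathbb E\ln L_W(\mathsf N)=\int\mathbb E\big[\partial_\theta\Lambda_t\,\ln\mathbb E[\Lambda_t\mid\mathsf N,W]\big]\,dt.$$

**Lemma 2.** *If $W\to X\to(Y,Z)$ is a Markov chain, then*

*(a) $I(W;Y)-I(W;Z)\le TC_s$;*

*(b) $i(W;Y)-i(W;Z)\lesssim TC_s$.*

Let $\tilde Y$ be $Y$ with an independent dark current of intensity $\sigma>0$ added. Theorem 3 of [10] bounds $I(X;Y|\tilde Y)/T$ by the value of (1) for the degraded pair $(Y,\tilde Y)$. This value, $\omega(\sigma)$, tends to zero with $\sigma$. Hence
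$$I(W;Y)-I(W;\tilde Y)\le I(X;Y|\tilde Y)\le T\omega(\sigma).\tag{3}$$

### B. The attack

In this subsection the code is $(D,\delta)$-secure under (L) or (B), $D\ge\ln2$, $S$ is uniform, and $m,m'$ are fixed. A *test* is a function with values in $[0,1]$.

**Lemma 3.** *Let $\mathcal C$ be independent of $S$ and the channel noise. Suppose that $0\le h(\mathcal C,s)\le\Gamma$ and $\mathbb Eh(\mathcal C,s)\le1$ for every $s$. Then every test $\chi$ satisfies*
$$\big|\mathbb E\big[h(\mathcal C,S)\big(\chi(\mathcal C,Z^m)-\chi(\mathcal C,Z^{m'})\big)\big]\big|\le\delta(1+4\Gamma e^{-D}).$$

*Proof.* Under (B), put $\beta=\Gamma/(e^D-1)$. For each value of $\mathcal C$, both $h+\beta$ and the constant $\beta$ are proportional to $D$-sources. Subtracting the two and averaging over $\mathcal C$ gives the bound $\delta(1+2\beta)$, which suffices.

Under (L), draw independent copies $\mathcal C_1,\dots,\mathcal C_k$, where $k=\lfloor e^D\rfloor-1\ge e^D/3$. At step $j$, stop and leak $j$ with probability $h(\mathcal C_j,s)/(\Gamma+1)$. Stop and leak 0 with probability $(1-\mathbb Eh(\mathcal C,s))/(\Gamma+1)$. Otherwise continue. If no step stops, leak 0. This is a mixture of admissible leakage functions.

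Use the test $\chi(\mathcal C_j,\cdot)$ when $j\ge1$ is leaked, and the zero test otherwise. Averaged over $\mathcal C_j$, each step stops with probability $1/(\Gamma+1)$, whatever $s$ is. The advantage of this test is therefore the expectation in the lemma multiplied by
$$1-(1+1/\Gamma)^{-k}\ge k/(k+\Gamma).$$
The advantage is at most $\delta$ in absolute value, which proves the claim. ∎

The next lemma uses binning. To convey a variable $V$ to the eavesdropper, the adversary pays only for the information that her own observation lacks.

**Lemma 4.** *Let $V$ be generated from $S$, let $\ell\ge1$ be an integer, and let $E$ be an event determined by $(V,S)$ on which $i(V;S)\le D+\ln\ell$. For every test $\chi$ and every $b>0$,*
$$\mathbb E\big[\mathbf 1_E\big(\chi(V,Z^m)-\chi(V,Z^{m'})\big)\big]\le9\delta+e^{-D}+e^{-b}+\Pr\big[E,\ i(V;Z^m)<b+\ln(\ell-1)\big].$$
*For $\ell=1$ the last term is zero.*

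*Proof.* Insert $V$ at a uniform position in a list $\mathcal C=(V_1,\dots,V_\ell)$ whose other entries are independent samples of $P_V$. Restricted to $E$, the law of $(\mathcal C,S)$ has density
$$h(\mathcal C,s)=\frac1\ell\sum_je^{i(V_j;s)}\mathbf 1_E(V_j,s)$$
with respect to $P_V^{\otimes\ell}\times P_S$. The true entry contributes at most $e^D$ to $h$, and the others contribute at most 1 in mean. Thus $\Pr[E,\,h>2e^D]\le e^{-D}$.

Let $i_m(v;z)$ be the information density of $(V,Z^m)$, in a version for which $e^{i_m(\cdot;z)}$ has $P_V$-mean one for every $z$. Define
$$\chi^*(\mathcal C,z)=\max_j\chi(V_j,z)\,\mathbf 1\{i_m(V_j;z)\ge b+\ln(\ell-1)\}.$$
Lemma 3, applied to $h\mathbf 1\{h\le2e^D\}$, gives
$$\mathbb E\big[\mathbf 1_E\big(\chi^*(\mathcal C,Z^m)-\chi^*(\mathcal C,Z^{m'})\big)\big]\le9\delta+e^{-D}.$$
We have $\chi^*(\mathcal C,Z^m)\ge\chi(V,Z^m)$ unless the true entry misses the threshold. We have $\chi^*(\mathcal C,Z^{m'})\le\chi(V,Z^{m'})$ unless another entry reaches it. The other entries are independent of $Z^{m'}$, so the latter event has probability at most $e^{-b}$. ∎

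### C. A decomposition of the input process

This subsection uses neither security nor reliability. Let $U,U'$ be uniform messages and $S$ uniform coins, all independent. Put
$$H=(U,S,U'),\qquad X=x(U,S),\qquad X'=x(U',S).$$
A *side variable* $W$ is a variable generated from $(U,S)$ that has $U$ as a component. An *extension* of $W$ is a side variable $W'=(W,W_1)$. A *probe* for $W$ is a variable $V$ generated from $(H,W)$. It has *cost at most $\kappa$* if $i(V;H|W)\lesssim\kappa T$.

A *process* will mean a jointly measurable process on $[0,T]$ bounded by a constant that does not depend on $T$. For processes define
$$\langle f,g\rangle=\lim\frac1T\int_0^T\mathbb E[f_tg_t]\,dt,\qquad\|f\|^2=\langle f,f\rangle.$$
Conditional expectations act separately at each $t$.

**Definition.** Let $\mathcal A_W$ be the set of processes $f$ determined by $(H,W)$ with the following property. For all $\kappa,\epsilon>0$ there are a probe $V$ of cost at most $\kappa$ and a process $g$ determined by $(V,W)$ such that
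$$\|f-\mathbb E[g\mid H,W]\|\le\epsilon.$$
The bound on $g$ may depend on $\kappa$ and $\epsilon$.

**Lemma 5.** *(a) $\mathcal A_W$ is a vector space containing the constants. It contains every process determined by $(H,W)$ that is a norm limit of its elements. If $W'$ extends $W$, then $\mathcal A_W\subseteq\mathcal A_{W'}$.*

*(b) If $f\in\mathcal A_W$, $O$ is a probe of any cost, and $\psi$ is continuous, then*
$$\mathbb E\big[\psi(\mathbb E[f\mid O,W])\mid H,W\big]\in\mathcal A_W.$$

*Proof.* (a) Sums are handled by conditionally independent probes and (F3). Closure is immediate. For the inclusion, generate $V$ independently of $W_1$ given $(H,W)$. Then $i(V;H|W')=i(V;H|W)-i(V;W_1|W)\lesssim i(V;H|W)$.

(b) By (a) and polynomial approximation, it suffices to take $\psi(x)=x^r$. Write a hat for $\mathbb E[\,\cdot\mid O,W]$. Choose approximations $f^{(j)}=\mathbb E[g^{(j)}\mid H,W]$ of $f$, for $j=1,\dots,r$, from probes of cost at most $\kappa/r$. We have
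$$\hat f^{\,r}-\prod_j\hat f^{(j)}=\sum_j\Big(\prod_{k<j}\hat f^{(k)}\Big)(\hat f-\hat f^{(j)})\hat f^{\,r-j}.$$
Choose the accuracy of $f^{(j)}$ after the bounds on the earlier approximations are known. The norm of this difference can then be made at most $\epsilon$.

Given $(O,W)$, draw $H_1,\dots,H_r$ independently from the posterior law of $H$. Apply the $j$th probe to $(H_j,W)$ to obtain $V_j$. The process $g=\prod_jg^{(j)}(V_j,W)$ satisfies
$$\mathbb E[g\mid H,W]=\mathbb E\Big[\prod_j\hat f^{(j)}\,\Big|\,H,W\Big].$$
Each $(H_j,W)$ has the law of $(H,W)$. By (F2) and (F3),
$$i(V_1,\dots,V_r;H|W)\lesssim\sum_ji(V_j;O|W)\lesssim\sum_ji(V_j;H_j|W)\lesssim\kappa T.\qquad∎$$

Fix $\sigma>0$ and let $\tilde\Lambda=\Lambda_y+\sigma$. For a $[0,1]$-valued process $\xi$, let $Y^\xi$ be the Poisson output with intensity $\tilde\Lambda(\xi_t)$. Thus $Y^X=\tilde Y$. Put
$$F(\xi|W)=\frac1T\mathbb E\ln L_W(Y^\xi).$$
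If $\xi$ is determined by $(H,W)$ and $W'=(W,W_1)$ is an extension, then
$$F(\xi|W')-F(\xi|W)=I(W_1;Y^\xi|W)/T.\tag{4}$$

**Lemma 6.** *Let $a\in\mathcal A_W$. Suppose that $a$ and $a+n$ are $[0,1]$-valued processes determined by $(H,W)$, and that $|\langle n,f\rangle|\le\tau\|f\|$ for all $f\in\mathcal A_W$. For every extension $W'$ and every sequence $\theta=\theta_T\in[0,1]$,*
$$-c\tau\le\lim\partial_\theta F(a+\theta n|W')\le c\,\big\|\mathbb E[n\mid Y^{a+\theta n},W']\big\|^2+c\tau.\tag{5}$$
*Consequently,*
$$\lim F(a+\theta n|W')\le\lim F(a+n|W')+c\tau.\tag{6}$$

*Proof.* Write a hat for conditional expectation given $(Y^{a+\theta n},W')$. By Lemma 1(b), the limit in (5) equals
$$A_y\big\langle\hat n,\ \ln\tilde\Lambda(\hat a+\theta\hat n)-\ln\tilde\Lambda(\hat a)\big\rangle+A_y\big\langle n,\ \mathbb E[\ln\tilde\Lambda(\hat a)\mid H,W]\big\rangle.$$
The first term lies between $0$ and $A_y^2\|\hat n\|^2/\sigma$. In the second, the conditional expectation belongs to $\mathcal A_W$ by Lemma 5(b), so this term is at most $c\tau$ in absolute value. For (6), apply the mean value theorem for each $T$ and use (5) at the resulting sequence of points. ∎

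**Lemma 7.** *Let $O=Y^\xi$, where $\xi$ is determined by $(S,W)$, and let $\eta>0$. There is an extension $W'=(W,W_1)$, with $W_1$ independent of $O$ given $(S,W)$, such that*
$$\lim I(W_1;S|O,W)/T\le\eta$$
*and, for every process $f$ determined by $(S,W')$,*
$$\mathsf Pf:=\mathbb E\big[\mathbb E[f\mid O,W']\mid S,W'\big]\in\mathcal A_{W'}.$$

*Proof.* Fix a small $\rho>0$. For each $T$, choose $W_1$, generated from $(S,W)$, to come within one nat of the supremum of
$$I(W_1;O|W)-(1-\rho)I(W_1;S|W)=\rho I(W_1;O|W)-(1-\rho)I(W_1;S|O,W).$$
The supremum is nonnegative, so $(1-\rho)I(W_1;S|O,W)\le\rho cT+1$. This proves the first claim for small $\rho$.

Let $V$ be generated from $(S,W')$. Comparing $W_1$ with $(W_1,V)$ gives
$$I(V;O|W')\le(1-\rho)I(V;S|W')+1.\tag{7}$$
For $\gamma>0$, let $E$ be the event
$$\mathbb E\big[i(V;O|W')\mid V,S,W'\big]>(1-\rho)\,i(V;S|W')+\gamma T.$$
Applying (7) to $V^E$ and using (F5) twice gives $\gamma T\Pr(E)\le7$. By Lemma 1(a), $i(V;O|W')$ differs from the conditional mean above by $O(\sqrt T)$ in $L^2$. Therefore
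$$i(V;O|W')\lesssim(1-\rho)\,i(V;S|W').\tag{8}$$

Keeping $W'$ fixed, run the stationary chain $S_0=S,\ O_1,\ S_1,\ O_2,\dots$. Here $O_j$ is a fresh channel output for $S_{j-1}$, and $S_j$ is a posterior sample given $O_j$. Each $(S_j,O_j,W')$ has the law of $(S,O,W')$. For $1\le j<k$, (F2) and (8) give
$$i(S_k;S_{j-1}|W')\lesssim i(S_k;O_j|W')\lesssim(1-\rho)\,i(S_k;S_j|W').$$
Also, $i(S_k;S_{k-1}|W')\lesssim cT$ by (F2) and (F4). Thus $S_k$ is a probe for $W'$ of cost at most $c(1-\rho)^{k-1}$.

The operator $\mathsf P$ is the transition operator of $(S_j)$. It is self-adjoint, with spectrum in $[0,1]$. For fixed $k$, the polynomials $x\big(1-(1-x^k)^r\big)$ have the form $x^kq_r(x)$ and converge uniformly to $x$ on $[0,1]$ as $r\to\infty$. Hence
$$\mathbb E\big[(q_r(\mathsf P)f)(S_k,W')\mid S,W'\big]=\mathsf P^kq_r(\mathsf P)f$$
approximates $\mathsf Pf$ as closely as desired, uniformly in $T$. Each $q_r(\mathsf P)f$ is bounded, and $k$ is arbitrary. ∎

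We can now state the decomposition.

**Lemma 8.** *For every $\epsilon\in(0,1)$ there are a side variable $W$ and a $[0,1]$-valued $a\in\mathcal A_W$ such that*

1. *$\lim I(W;S|\tilde Y,U)/T\le\epsilon$;*
2. *$|\langle X-a,f\rangle|\le\epsilon\|f\|$ for all $f\in\mathcal A_W$;*
3. *$\lim F(X|W)\le\lim F(a|W)+\epsilon$.*

*Proof.* Define
$$\mathcal E(W)=\inf_{f\in\mathcal A_W}\|X-f\|^2,\qquad r(W)=\lim I(W;S|\tilde Y,U)/T.$$
Fix $\tau\in(0,\epsilon/2)$, to be specified at the end. Choose $W$ within $\tau$ of minimizing $\mathcal E(W)+r(W)/\epsilon$. The choice $W=U$ gives a value of at most $1/4$, so property 1 holds.

Choose $a\in\mathcal A_W$ with $\|X-a\|^2\le\mathcal E(W)+\tau^2$. Replace $a$ by $\mathbb E[a|S,W]$ and then clip it to $[0,1]$. Neither operation increases $\|X-a\|$. Both preserve $\mathcal A_W$, by Lemma 5(b) with $O=S$ and with $O=H$. Put $n=X-a$. For $f\in\mathcal A_W$ and all real $\beta$ we have $\|n-\beta f\|^2\ge\|n\|^2-\tau^2$. Hence $|\langle n,f\rangle|\le\tau\|f\|$, which gives property 2.

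For property 3, put
$$G(\theta)=F(X|W)-F(a+\theta n|W).$$
Take any sequence $\theta=\theta_T\in[0,1]$. Apply Lemma 7 to $O=Y^{a+\theta n}$ with $\eta=\tau$, obtaining $W'$. By the chain rule, (4) and (6),
$$\begin{aligned}
r(W')-r(W)&=\lim\tfrac1T\big[I(W_1;S|W)-I(W_1;\tilde Y|W)\big]\\
&\le\tau+\lim\tfrac1T\big[I(W_1;O|W)-I(W_1;\tilde Y|W)\big]\\
&=\tau+\lim\big[F(a+\theta n|W')-F(X|W')+G(\theta)\big]\\
&\le\lim G(\theta)+c\tau.
\end{aligned}$$
On the other hand, $a+\mathsf Pn\in\mathcal A_{W'}$ and $\mathsf P^2\le\mathsf P$. Therefore
$$\mathcal E(W')\le\|n-\mathsf Pn\|^2\le\|n\|^2-\|\mathbb E[n|O,W']\|^2\le\mathcal E(W)+\tau^2-\|\mathbb E[n|O,W]\|^2.$$
The choice of $W$ now implies
$$\|\mathbb E[n|O,W]\|^2\le\big(\lim G(\theta)+c\tau\big)/\epsilon.$$
Inserting this in (5), with the trivial extension of $W$, gives
$$\lim\Big[-G'(\theta)-\frac{c_1}{\epsilon}G(\theta)\Big]\le\frac{c_2\tau}{\epsilon},$$
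where $c_1,c_2>0$ depend only on the channel and $\sigma$.

The sequence $\theta_T$ was arbitrary, so the same bound holds for the limit of the maximum over $\theta\in[0,1]$. Since $G(1)=0$, Gronwall's inequality gives $\lim G(0)\le(c_2/c_1)\,\tau e^{c_1/\epsilon}$. Choose $\tau$ to make this at most $\epsilon$. ∎

### D. The converse theorem

**Theorem 3.** *If $R>0$ is achievable with deficiency $D=dT$ under (L) or (B), then $R\le C_s-d$.*

*Proof.* Take codes with $(\ln M)/T\to R$, $P_e\to0$ and $\delta\to0$, deleting messages if necessary. Let $Y,Z$ be the outputs for $X=x(U,S)$. By Fano's inequality, $i(U;Y)\gtrsim RT$. Security implies that $P_{UZ}$ is within $\delta$ of $P_U\times P_Z$, so $i(U;Z)\lesssim0$. Lemma 2(b) gives $R\le C_s$.

Suppose that $R>C_s-d$, and put $\gamma=(R+d-C_s)/6$. Then $d\ge6\gamma>0$. Fix $\sigma$ and $\epsilon$, and take $W$ and $a$ from Lemma 8.

**Step 1: the adversary can afford $W$.** Put $i_S=i(W;S|U)$ and $i_Z=i(W;Z|U)$. The chain rule and Lemma 2(b) give
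$$\begin{aligned}
i_S-i_Z&=i(W;S|Y,U)+\big[i(W;Y)-i(W;Z)\big]-i(U;Y)+i(U;Z)\\
&\lesssim i(W;S|Y,U)+(d-6\gamma)T.
\end{aligned}$$
By data processing, $I(W;S|Y,U)\le I(W;S|\tilde Y,U)$. Property 1, (F1) and Markov's inequality therefore give
$$\lim\Pr[i(W;S|Y,U)>\gamma T]\le\epsilon/\gamma.$$
By Lemma 1(a), $i_Z$ is concentrated about $\mathbb E[i_Z|S,W]$. Hence the event
$$E^*=\{i_S-\mathbb E[i_Z|S,W]\le(d-4\gamma)T\},$$
which is determined by $(S,W)$, satisfies $\lim\Pr(E^*)\ge1-\epsilon/\gamma$.

**Step 2: probes of small cost cannot predict $X-X'$.** Let $V$ be a probe for $W$ of cost at most $\gamma$, and let $g$ be a process determined by $\hat V=(W,V)$. We claim that
$$\langle\mathbf 1_{E^*}(X-X'),g\rangle=0.\tag{9}$$
Put $\hat i_S=i(\hat V;S|U,U')$ and $\hat i_Z=i(\hat V;Z|U,U')$. The chain rule and (F1) give $\hat i_S\lesssim i_S+\gamma T$ and $\hat i_Z\gtrsim i_Z$. Thus, on $E^*$,
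$$\hat i_S-\hat i_Z\lesssim(d-3\gamma)T.\tag{10}$$
Partition $E^*$ into
$$E_0=E^*\cap\{\hat i_S\le D\},\qquad E_k=E^*\cap\{D+(k-1)\gamma T<\hat i_S\le D+k\gamma T\},\quad k\ge1.$$
By (10) and (F4), a bounded number of these events cover $E^*$ up to vanishing probability.

Conditionally on $(U,U')=(m,m')$, apply Lemma 4 to $\hat V$ and $E_k$, with $\ell=\lceil e^{k\gamma T}\rceil$ and $b=\gamma T$. For $k=0$ its last term is zero. For $k\ge1$ the event in that term implies $\hat i_S-\hat i_Z>(d-2\gamma)T$. By (10), its probability vanishes after averaging over $(m,m')$. Summing over $k$, we obtain for every sequence of tests
$$\lim\mathbb E\big[\mathbf 1_{E^*}\big(\chi(\hat V,Z)-\chi(\hat V,Z')\big)\big]\le0,$$
where $Z'$ is the eavesdropper's output for $X'$.

Take $\chi$ to be $\frac12+\frac\beta T\int g_t\,dZ_t$, clipped to $[0,1]$, with $\beta>0$ small and fixed. Given $(H,\hat V)$, the unclipped statistic has variance $O(1/T)$ and mean
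$$\frac12+\frac\beta T\int g_t\Lambda_z(X_t)\,dt\in[0,1].$$
The same holds for $Z'$ with $X'$ in place of $X$. It follows that $\beta A_z\langle\mathbf 1_{E^*}(X-X'),g\rangle\le0$. Replacing $g$ by $-g$ proves (9).

**Step 3: the rate is zero.** By the definition of $\mathcal A_W$, (9) remains true with any $f\in\mathcal A_W$ in place of $g$. Together with property 2 and the bound on $\Pr(E^*)$, this gives
$$|\langle X'-a,f\rangle|\le\tau'\|f\|\quad\text{for all }f\in\mathcal A_W,\qquad\tau'=\epsilon+\sqrt{\epsilon/\gamma}.$$
Property 3 and (6), applied with $n=X'-a$ and $\theta=0$, now yield
$$\lim\big[F(X|W)-F(X'|W)\big]\le\epsilon+c\tau'.$$
The outputs $\tilde Y=Y^X$ and $\tilde Y'=Y^{X'}$ have the same law. The expression in brackets therefore equals $[I(W;\tilde Y)-I(W;\tilde Y')]/T$. Since $W\to S\to\tilde Y'$ is a Markov chain,
$$I(W;\tilde Y')\le I(W;S)=I(W;S|U)=I(W;\tilde Y|U)+I(W;S|\tilde Y,U).$$
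Also, $I(W;\tilde Y)=I(U;\tilde Y)+I(W;\tilde Y|U)$. By property 1,
$$\lim I(U;\tilde Y)/T\le2\epsilon+c\tau'.$$
Fano's inequality and (3) give $R\le\omega(\sigma)+2\epsilon+c\tau'$. Letting $\epsilon\to0$ and then $\sigma\to0$ contradicts $R>0$. ∎

Theorems 2 and 3 prove Theorem 1.

## V. The Bandwidth Threshold

Say that a code has *bandwidth $B$* if all its waveforms are constant on each of $N=BT$ equal slots. The explicit code of Section III switches extremely fast. The next theorem determines how fast the bandwidth must grow.

**Theorem 4.** *Let $D_T\ge\ln2$ with $D_T/T\to d$, and let $B_T\ge1$ with $B_TT$ an integer. Consider codes of bandwidth $B_T$ and deficiency $D_T$, under any of (L), (B) and (B+). If $B_T/D_T\to\infty$, the supremum of the achievable rates is $(C_s-d)^+$. Otherwise it is zero.*

We omit the subscript $T$ in the proof.

### A. Direct result

Assume that $B/D\to\infty$. The upper bound follows from Theorem 3, applied with $(d-\epsilon)^+$ for each $\epsilon>0$. For the lower bound take $R,\xi,p,R_u,\gamma$ as in Section III. Put $D'=D+\min(\sqrt B,\sqrt T)$, so that $D'/B\to0$ and $D'/T\to d$. By (2), it suffices to achieve (B+) with deficiency $D'$.

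Let $\pi$ be the law of a waveform whose slot values are i.i.d. copies of $\xi$. Under $\pi$, the input–output information density of channel $u$, divided by $T$, tends in probability to $R_u$. Indeed, the log-likelihood ratio against $Q_u$ has mean $TR_u$ and variance $O(T)$. The output law has $\chi^2$-divergence $O(B^{-2})$ from $Q_u$ in each slot, and hence total relative entropy $O(T/B)=o(T)$. By (F1), replacing $Q_u$ by the output law changes the log-likelihood ratio by $o(T)$ in mean absolute value.

Write $P_\mu$ for the eavesdropper's output law under an input law $\mu$. We have
$$\mathrm{KL}(P_\mu\|P_\pi)\le\eta\,\mathrm{KL}(\mu\|\pi),\qquad\eta=(A_z+\lambda_z)/B.\tag{11}$$
To see this, obtain $Z$ by thinning a Poisson process of intensity $A_z+\lambda_z$. This requires only the input values in the slots hit by that process. Each slot is hit with probability at most $\eta$, independently of the input. The chain rule and convexity of relative entropy then give (11).

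Let $L_x=dP_x/dP_\pi$ and $\tilde L_x=L_x\mathbf 1\{L_x\le e^{(R_z+\gamma)T}\}$. Norms below are taken under $P_\pi$. Fix $\epsilon>0$, and call $x$ *typical* if $\|L_x-\tilde L_x\|_1\le\epsilon$. Put $k=\lceil e^{(R_z+2\gamma)T}\rceil$ and draw $X^1,\dots,X^k$ independently from $\pi$. Let $E$ be the event that all are typical and $\|k^{-1}\sum_jL_{X^j}-1\|_1>4\epsilon$.

We bound $\Pr(E)$ by Marton's conditioning argument [19]. Condition on $E$, and let $\mu_j$ be the law of $X^j$ given its predecessors. Then $\sum_j\mathbb E\,\mathrm{KL}(\mu_j\|\pi)=-\ln\Pr(E)$. The differences $\tilde L_{X^j}-\int\tilde L_x\,d\mu_j(x)$ are orthogonal, with second moments at most $e^{(R_z+\gamma)T}$. By typicality, Pinsker's inequality and (11),
$$4\epsilon\le2\epsilon+e^{-\gamma T/2}+\sqrt{-2\eta\ln\Pr(E)/k}.$$
For large $T$ this gives $\Pr(E)\le\exp(-k\epsilon^2/2\eta)$.

Take $M=\lceil e^{RT}\rceil$ and $|\mathcal S|=\lceil e^{D'}\rceil k$. Draw $2M$ bins of $2|\mathcal S|$ independent waveforms each. The probability that $E$ occurs for some $k$-subset of some bin is at most
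$$2M\big(2e\lceil e^{D'}\rceil\big)^k\exp(-k\epsilon^2/2\eta).$$
This tends to zero because $\eta D'\to0$.

The total rate tends to $R_y-3\gamma$, so threshold decoding has vanishing average error. With probability tending to one, more than three quarters of the waveforms are therefore typical and have error probability at most $\epsilon$. Keep $M$ bins with $|\mathcal S|$ such waveforms each. A $D'$-source has all its weights at most $1/k$, so it is a mixture of uniform laws on $k$-subsets. For every message, its output law is thus within $2\epsilon$ of $P_\pi$ in total variation. This proves (B+).

### B. Converse

Suppose that a positive rate is achievable. We show that $D/B\to0$. By Fano's inequality and the mutual information bound in [10, Lemma 2], applied conditionally on $S$,
$$RT-o(T)\le I(U;Y|S)\le\int_0^T\mathbb E\big[\phi_y(X_t)-\phi_y(\mathbb E[X_t|S])\big]dt.$$
Since $\phi_y$ is uniformly continuous, the time average of $\mathbb E\operatorname{Var}(X_t|S)$ is bounded away from zero. There are therefore messages $m,m'$ for which the vector of slot differences $\Delta=x(m,S)-x(m',S)\in[-1,1]^N$ satisfies $\mathbb E|\Delta|^2\ge c_0N$, with $c_0>0$ fixed.

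Let $V=\mathsf g+\beta\Delta$, where $\mathsf g$ is an independent standard Gaussian vector and $\beta^2=\min(D,B)/(4N)$. Jensen's inequality, applied to the density of $V$, gives
$$i(V;S)\le\beta\,\mathsf g\cdot(\Delta-\mathbb E\Delta)+2\beta^2N.$$
The last term is at most $D/2$. The first has mean zero and variance at most $D$. Thus, for $b>0$,
$$\Pr[i(V;S)>D+b]\le\frac{D}{(D/2+b)^2}\le\frac1{2b}.$$
Apply Lemma 3 with $\mathcal C\sim P_V$ and $h(v,s)=e^{i(v;s)}\mathbf 1\{i(v;s)\le D+b\}$. The total variation between $(V,Z^m)$ and $(V,Z^{m'})$ is at most $\delta(1+4e^b)+1/(2b)$. Since $\delta\to0$ and $b$ is arbitrary, it tends to zero.

Let $Z_j$ be the count in slot $j$, and consider
$$\zeta=T^{-1/2}\sum_jV_j\,(Z_j-\lambda_z/B).$$
Under either message,
$$\mathbb E\zeta^2\le(1+\beta^2)(A_z+\lambda_z)+A_z^2(1/B+\beta^2T),$$
which is bounded. By the Cauchy–Schwarz inequality, the difference between the two means of $\zeta$ must tend to zero. But this difference is
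$$\frac{A_z\beta\,\mathbb E|\Delta|^2}{B\sqrt T}\ge\frac{A_zc_0}{2}\sqrt{\min(D/B,1)}.$$
Hence $D/B\to0$. ∎

## VI. Conclusion and Discussion

We have determined the secrecy capacity of the single-input Poisson wiretap channel when an adversary observes or biases the encoder's coins. Leakage, bias and message-dependent bias all have the same price. Positive rates survive only if the bandwidth grows faster than the deficiency.

The converse assumes vanishing error probability and vanishing advantage, and it gives no useful bound at finite $T$. The codes that meet the bandwidth threshold are random, and we do not know how to decode them efficiently. With several transmit apertures, the eavesdropper may be blind to some input directions. Those directions need no coins, so the formula must change. The infinite-bandwidth Gaussian wiretap channel with an average power constraint is a natural next case, but our proofs use bounded inputs and do not cover it.

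## Appendix: Proofs of the Preliminary Results

**Facts (F1)–(F5).** Fact (F1) is Markov's inequality. Facts (F2) and (F3) follow from (F1), since in each case the right side minus the left side is a log-likelihood ratio under its numerator law.

For (F4), write $i(V;O)=\ln L_V(O)-\ln L(O)$, where $L$ is the unconditional density. The first term is at most $T$ plus a constant times the number of arrivals. The second is controlled by (F1).

For (F5), let $J=\mathbf 1_E$. On $E$ we have $i(V^E;O)=i(V;O)+i(J;O|V)$. Off $E$ we have $i(V^E;O)=i(J;O)$. An information density of a binary variable has mean absolute value at most $2\ln2$, and $4\ln2<3$.

**Proof of Lemma 1.** We use two standard results for a Poisson process of intensity $\Lambda$ [20]. With $\nabla_tf=f(\mathsf N\cup\{t\})-f(\mathsf N)$, the Poincaré inequality and the Mecke formula read
$$\operatorname{Var}f(\mathsf N)\le\int\Lambda_t\,\mathbb E(\nabla_tf)^2dt,\qquad\mathbb E\sum_{t\in\mathsf N}h(t,\mathsf N)=\int\Lambda_t\,\mathbb Eh(t,\mathsf N\cup\{t\})\,dt.$$
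The density $L_W$ is the average, over $\Theta$ given $W$, of $e^{\int(1-\Lambda)}\prod_{t\in\mathsf N}\Lambda_t$. By Bayes' rule, $\nabla_t\ln L_W=\ln\hat\Lambda_t$, where $\hat\Lambda_t=\mathbb E[\Lambda_t|\mathsf N,W]$. The variable $\ln L_W(\mathsf N)$ is square integrable, by (F1) and the bound used for (F4).

Applying the Poincaré inequality given $\Theta$ and averaging bounds the left side of (a) by
$$\int\mathbb E[\Lambda_t\ln^2\hat\Lambda_t]\,dt=\int\mathbb E[\hat\Lambda_t\ln^2\hat\Lambda_t]\,dt\le cT.$$
For (b), differentiate the integral of $L_W\ln L_W$ against the unit-rate law. The integral of $\partial_\theta L_W$ is zero, so the derivative is
$$\mathbb E\Big[\Big(\sum_{t\in\mathsf N}\frac{\partial_\theta\Lambda_t}{\Lambda_t}-\int\partial_\theta\Lambda_t\,dt\Big)\ln L_W(\mathsf N)\Big].$$
The Mecke formula turns this into $\int\mathbb E[\partial_\theta\Lambda_t\,\nabla_t\ln L_W]\,dt$. ∎

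**Proof of Lemma 2.** (a) First let $\lambda_y,\lambda_z>0$. Let $O_\theta$ be a pair of conditionally independent Poisson processes with intensities $\theta\Lambda_y(X_t)$ and $(1-\theta)\Lambda_z(X_t)$. For $0<\theta<1$, Lemma 1(b), used with and without $W$, gives
$$\frac d{d\theta}I(W;O_\theta)=\int_0^T\mathbb E\big[K(\mathbb E[X_t|O_\theta,W])-K(\mathbb E[X_t|O_\theta])\big]dt.$$
Let $\hat K$ be the least concave majorant of $K$ on $[0,1]$. By Jensen's inequality, the integrand is at most $\max(\hat K-K)=C_s$.

A Poisson output whose intensity is scaled by $\epsilon$ carries $O(\epsilon T)$ nats about $X$ [10, Lemma 2]. Hence $I(W;O_\theta)$ tends to $I(W;Z)$ as $\theta\to0$ and to $I(W;Y)$ as $\theta\to1$. Integrating proves (a). For general dark currents, add $\sigma$ to both, use (3) for $Y$ and data processing for $Z$, and let $\sigma\to0$.

(b) Let $\bar\imath=\mathbb E[i(W;Y)-i(W;Z)\mid W,X]$ and $E=\{\bar\imath>(C_s+\gamma)T\}$. The Markov chain is preserved by conditioning on $E$. By (F5) and part (a),
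$$\Pr(E)(C_s+\gamma)T\le I(W^E;Y)-I(W^E;Z)+6\le\Pr(E)\,TC_s+\ln2+6.$$
Thus $\Pr(E)\to0$. By Lemma 1(a), $i(W;Y)-i(W;Z)-\bar\imath$ has second moment $O(T)$, which completes the proof. ∎
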